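Claude

*Autonomous unpublished manuscript*

# Homogeneity in Problem GO

## 1 The problem

**1A The question** Sample a function at $n$ independent random points of a metric space, and guess its other values by copying from the nearest sample point. Problem GO (Fremlin 10) asks when the guesses almost surely converge in measure. Fremlin shows that on a compact space with enough isometries, the sample point nearest to a random point has exactly the sampling distribution (his 4B). He also proves convergence on the cube $[0,1]^r$, where the boundary does no harm (his 5A-5B). So homogeneity looks like a mere convenience. Here I ask when it is necessary.

(α) For which measures does the nearest sample point have exactly the sampling distribution?

(β) Which spaces can be raised to an infinite power without losing convergence?

**1B Definitions** Throughout, $(X,\rho)$ is a separable metric space, $\mu$ is a Borel probability measure on $X$, and $\lambda=\mu^{\mathbb N}$. Closed and open balls are written $B(x,r)$ and $U(x,r)$.

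**(a)** For $\omega\in X^{\mathbb N}$, $n\ge1$ and $x\in X$, let $z_n(\omega,x)$ be the first of $\omega(0),\dots,\omega(n-1)$ at minimal distance from $x$. Set $F(\omega{\restriction}n,f)(x)=f(z_n(\omega,x))$. The **tile** of a sample point $z$ is $V(\omega{\restriction}n,z)=\{x:z_n(\omega,x)=z\}$.

**(b)** The following notions are taken from Fremlin 10. The measure $\mu$ is **Mycielski-regular** if, for each Borel $f:X\to\mathbb R$, $F(\omega{\restriction}n,f)\to f$ in measure for $\lambda$-almost every $\omega$. It has **moderated Voronoi tessellations** if for each $\epsilon>0$ there is an $M$ such that the probabilities of the events

'those sets $V(\omega{\restriction}n,z)\setminus\{z\}$ which have measure at least $M/n$ have total measure at least $\epsilon$'

are summable in $n$. This implies Mycielski-regularity (Fremlin 10, 2J). For Borel $E$, $\limsup_n\int F(\omega{\restriction}n,\chi E)\,d\mu$ is almost surely equal to a constant $\theta E$, and $\mu$ is Mycielski-regular iff $\theta=\mu$ (Fremlin 10, 2F-2G).

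**(c)** Let $\pi_n$ be the distribution of $(x,z_n(\omega,x))$ under $\lambda\times\mu$. Call $\mu$ **fair** if $\pi_n(X\times E)=\mu E$ for every $n$ and every Borel set $E$. As usual, $\mu$ is **uniformly distributed** if, for each $r$, $\mu B(x,r)$ is the same for all $x$ in the support of $\mu$.

**1C Infinite powers** Let $(Y,d)$ be a separable metric space, $\nu$ a Borel probability measure with support $Y$, and $1\le p<\infty$. Suppose that $\int d(o,t)^p\nu(dt)<\infty$ for some $o\in Y$. Let $\langle w_j\rangle_{j\ge1}$ be a non-increasing summable sequence of strictly positive weights. The corresponding **power** of $Y$ is

$$X=\Bigl\{\langle x_j\rangle_{j\ge1}:\sum_jw_jd(o,x_j)^p<\infty\Bigr\},\qquad\rho(x,y)=\Bigl(\sum_jw_jd(x_j,y_j)^p\Bigr)^{1/p}.$$

This is a separable metric space whose Borel σ-algebra is generated by the coordinates. It is conegligible for the product of copies of $\nu$, and we give it the induced measure $\mu$.

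Say that the weights **decrease slowly** if

$$\lim_{j\to\infty}\ln j\cdot\ln\frac{w_j}{w_{j+1}}=0.$$

Examples are $w_j=j^{-\alpha}$ for $\alpha>1$, and $w_j=\exp(-j^\alpha)$ for $0<\alpha<1$.

**1D The answers** **(a)** A measure is fair iff, for almost every pair $(x,y)$, the balls of radius $\rho(x,y)$ about $x$ and $y$ have equal measure, both for closed and for open balls (2B). For a compact space, with a measure of full support vanishing on spheres, this means that the measure is uniformly distributed for an equivalent metric with almost surely the same nearest neighbours (2C).

**(b)** The main result is that *a power with slowly decreasing weights is Mycielski-regular iff its factor is uniformly distributed* (4C). Nothing is assumed of the factor beyond 1C. When regularity fails, there are closed sets of measure arbitrarily near $1$ which the nearest sample point misses with probability tending to $1$ (4B).

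For instance, let the $\xi_j$ be independent copies of a non-constant real random variable of finite variance. The distribution of $\langle\xi_j/j\rangle_{j\ge1}$ in $\ell^2$ is Mycielski-regular iff $\xi_1$ takes two values with probability $\frac12$ each (4D).

**(c)** Some hypothesis on the weights is needed, and for the unit interval with $p=2$ every case can be decided. If $\langle a_j\rangle$ is positive, non-increasing and square-summable, product Lebesgue measure on $\prod_j[0,a_j]\subseteq\ell^2$ is Mycielski-regular iff there is an $L$ such that $a_{j+L}\le\frac12a_j$ for all $j$ (5C). For general factors I have no such complete classification of the weights (6A).

**1E Earlier work** Bass 12 proves Mycielski-regularity for a class of self-similar measures in Euclidean space. Pestov p25 identifies the complete separable spaces on which the rule converges in probability for every measure. That theorem does not say which individual measures on the other spaces are good.

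Preiss 81 constructs a Gaussian measure with a non-negligible set of density zero almost everywhere, and Preiss Riss & Tišer 21 make the failure uniform. For positive results on Gaussian measures see Tišer 88 and the preprint arXiv:2612.15441. Theorem 4B shows that, for slowly decreasing weights, Preiss's phenomenon occurs for every factor which is not uniformly distributed.

The density of the selected neighbour, and its expression through balls of fixed mass, are studied in the absence of ties by Györfi Pestov Walk & Weiss p26. They seek upper bounds for it, and ask which explicit distributions on function spaces satisfy them. In §2 I determine when this density is identically $1$ for the nearest neighbour, and 4B gives a large class in which the densities are not even uniformly integrable. For uniformly distributed measures in Euclidean space see Kirchheim & Preiss 02.

Several ideas below are borrowed. The tendency of nearest neighbours in high dimensions to favour a few central points is known from Newman Rinott & Tversky 83 and Radovanović Nanopoulos & Ivanović 10. For finite products with equal weights, the exponentially tilted statistics of a close match are familiar in coding theory (Zamir & Rose 01). Combining tilting with a normal approximation is classical (Bahadur & Ranga Rao 60), as is the use of bounded differences for nearest neighbour rules (Devroye Györfi Krzyżak & Lugosi 94). The step which allows an arbitrary factor is the stopping rule in part (d) of the proof of 4B.

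## 2 Fair measures

**2A Elementary facts** **(a)** Define Borel functions

$$b(x,y)=\mu B(x,\rho(x,y)),\qquad b^-(x,y)=\mu U(x,\rho(x,y)).$$

Let $m_{xy}$ be the uniform distribution on $[b^-(x,y),b(x,y)]$, a point mass if the endpoints coincide.

Given that $\omega(i)=y$, the index $i$ is selected for $x$ just when the earlier sample points miss the closed ball and the later ones miss the open ball. So $z_n(\cdot,x)$ has $\mu$-density

$$q_n(x,y)=\sum_{i<n}(1-b(x,y))^i(1-b^-(x,y))^{n-1-i}=\int n(1-t)^{n-1}m_{xy}(dt),$$

and $q_n$ is the density of $\pi_n$ with respect to $\mu\times\mu$. Note that $q_n\le n$, and that for fixed $x$ it is a non-increasing function of $\rho(x,y)$.

**(b)** A probability measure on $[0,1]$ which gives every $n(1-t)^{n-1}$ the integral $1$ must be Lebesgue measure, since these functions span the polynomials. Hence $\int m_{xy}\,\mu(dy)$ is Lebesgue measure for every $x$. For the same reason, $\mu$ is fair iff $\int m_{xy}\,\mu(dx)$ is Lebesgue measure for almost every $y$.

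**(c)** Let $H$ be a Borel set and $x$ a point of the support of $\mu$. If $\mu(H\cap B(x,r))/\mu B(x,r)\to0$ as $r\downarrow0$, then $\lambda\{\omega:z_n(\omega,x)\in H\}\to0$. (This is known; see Cesari & Colomboni p20.)

**P** Given $\epsilon>0$, take $r_0>0$ such that $H$ occupies a proportion at most $\epsilon$ of each closed ball about $x$ of radius at most $r_0$. The same then holds for open balls. Each non-empty set $\{y\in B(x,r_0):q_n(x,y)>t\}$ is a ball of one of these kinds. Integrating over $t$ gives $\int_{H\cap B(x,r_0)}q_n(x,y)\mu(dy)\le\epsilon$. The probability that $z_n(\omega,x)\notin B(x,r_0)$ is $(1-\mu B(x,r_0))^n$, which tends to $0$. **Q**

**2B Theorem** For a Borel probability measure $\mu$ on a separable metric space, the following are equivalent:

(i) $\mu$ is fair;

(ii) $b(x,y)=b(y,x)$ and $b^-(x,y)=b^-(y,x)$ for $(\mu\times\mu)$-almost every $(x,y)$;

(iii) every $\pi_n$ is invariant under exchange of the two coordinates.

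In particular, uniformly distributed measures are fair.

**proof** (ii)⇒(iii) follows from 2Aa, and (iii)⇒(i) holds because the first marginal of $\pi_n$ is $\mu$. So suppose that $\mu$ is fair.

**(a)** Fix $t\in\,]0,1[$ and set $K(x,y)=m_{xy}[0,t]$. By 2Ab, integrating $K$ in either variable gives $t$ almost everywhere. So for every bounded Borel function $\phi$,

$$\iint(\phi(x)-\phi(y))\,(K(x,y)-K(y,x))\,\mu(dx)\mu(dy)=0.\tag{1}$$

**(b)** Set $r(x)=\inf\{r\ge0:\mu B(x,r)>t\}$. Let $\gamma(x)$ be the mass given to $[0,t]$ by the uniform distribution on $[\mu U(x,r(x)),\mu B(x,r(x))]$. These are Borel functions, and

$$K(x,y)=\begin{cases}1&\text{if }\rho(x,y)<r(x),\\ \gamma(x)&\text{if }\rho(x,y)=r(x),\\ 0&\text{if }\rho(x,y)>r(x).\end{cases}$$

Since $\rho$ is symmetric, $K(x,y)\ge K(y,x)$ whenever $r(x)>r(y)$. With $\phi=\arctan r$, the integrand in (1) is therefore non-negative. It follows that $K(x,y)=K(y,x)$ for almost every pair such that $r(x)\ne r(y)$.

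**(c)** Now take $\phi=\gamma$. By (b), only pairs with $r(x)=r(y)$ contribute to (1). For these, $K(x,y)-K(y,x)$ is either $0$ or $\gamma(x)-\gamma(y)$, so the integrand is $(K(x,y)-K(y,x))^2$. Thus $K$ is symmetric almost everywhere.

Letting $t$ run over the rationals, we get $m_{xy}=m_{yx}$ almost everywhere, which is (ii).

**2C Corollary** Suppose that $X$ is compact, that $\mu$ has support $X$, and that every sphere $\{y:\rho(x,y)=r\}$, $r\ge0$, is negligible. Then $\mu$ is fair iff there is a metric $\rho'$, defining the same topology, such that

(i) $\mu$ is uniformly distributed for $\rho'$;

(ii) for all $x$ and $n$, the two metrics give the same $z_n(\omega,x)$ for almost every $\omega$.

**proof** If $\rho'$ exists, it gives the same measures $\pi_n$, so $\mu$ is fair by 2B. Suppose conversely that $\mu$ is fair.

**(a)** As spheres are negligible, $(x,r)\mapsto\mu B(x,r)$ is continuous. So $b$ is continuous, and by 2B it is symmetric everywhere. It vanishes just on the diagonal. By compactness,

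$$g(s)=\sup\{|b(x,y)-b(x,z)|:x,y,z\in X,\ b(y,z)\le s\}$$

tends to $0$ as $s\downarrow0$.

Starting from $s_0=4$ and $s_1=1$, choose $s_{k+1}>0$ such that $s_{k+1}\le\frac14s_k$ and $s_{k+1}+g(s_{k+1})\le s_k$. Define $\phi:[0,4]\to[0,1]$ by $\phi(0)=0$, $\phi(s_k)=(\frac34)^k$ and linear interpolation. Then $\phi$ is continuous, concave and strictly increasing. If $s_{k+1}\le s\le s_k\le1$, then $s+g(s)\le s_{k-1}$. Hence $\phi(s+g(s))\le2\phi(s)$ for every $s\in[0,1]$.

**(b)** Set $\rho'=\phi\circ b$. If $s=b(y,z)\le t=b(x,y)$, concavity gives

$$\rho'(x,z)\le\phi(t+g(s))\le\phi(t)+\phi(s+g(s))-\phi(s)\le\phi(t)+\phi(s).$$

The case $t\le s$ is symmetric. So $\rho'$ is a continuous metric on a compact space, and defines its topology.

For each $x$, the variable $b(x,\cdot)$ has the uniform distribution on $[0,1]$, which proves (i). Also the numbers $b(x,\omega(i))$ are almost surely distinct, and are then in the same order as the $\rho(x,\omega(i))$. This proves (ii).

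**2D Example** The change of metric cannot be omitted. In $\mathbb R^3$ take coaxial circles of radii $1$ and $2$, in planes at distance $5$, and spread mass $\frac12$ evenly on each. Let $\alpha\in[0,\pi]$ be the angle between $x$ and $y$ about the axis. Then $b(x,y)=b^-(x,y)$ is $\alpha/2\pi$ if $x$ and $y$ are on the same circle, and $\frac12+\alpha/2\pi$ otherwise. So the measure is fair, though small balls centred on different circles have different measures.

**2E Corollary** Let $X$ be a compact connected Riemannian manifold without boundary, of dimension at least $2$, with its geodesic distance. Let $\mu$ have the same negligible sets as the volume measure. Then $\mu$ is fair iff it is uniformly distributed.

**proof** Suppose that $\mu$ is fair. Spheres are negligible, because distance functions have gradient of length $1$ almost everywhere. So $b$ is symmetric everywhere, as in 2C. Fix $r>0$ and set $h(x)=\mu B(x,r)$. Then $h$ is continuous, and $h(x)=h(z)$ whenever $\rho(x,z)=r$.

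Suppose that $h(x)<1$. Some geodesic from $x$ is then minimizing beyond time $r$. By continuity of the cut time, this holds for a non-empty connected open set $O$ of unit initial vectors. Take distinct $v_1,v_2\in O$ and set $z_i=\exp_x(rv_i)$. The gradient of $\rho(\cdot,z_i)$ at $x$ is $-v_i$. Moving from $x$ in the direction $v_1-v_2$, we see that the open set

$$\{y:\rho(y,z_1)<r<\rho(y,z_2)\}$$

is non-empty. Each of its points $y$ is at distance $r$ from some $z$ in the connected set $\exp_x(rO)$, so $h(y)=h(z)=h(x)$.

Thus every value of $h$ less than $1$ is taken throughout a non-empty open set. So $h$ has countable range, and is constant because $X$ is connected. The converse is in 2B.

## 3 Two lemmas

**3A Standard results** I shall use the following.

**(a)** (McDiarmid 89.) Let $g$ be a function of $n$ independent random variables which changes by at most $c$ when one argument is changed. For $t>0$, each of $\Pr(g\ge\mathbb Eg+t)$ and $\Pr(g\le\mathbb Eg-t)$ is at most $\exp(-2t^2/nc^2)$.

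**(b)** (Berry and Esseen; for the constant see van Beek 72.) If $S=\sum_jW_j$ is a sum of independent random variables, with standard deviation $s>0$, then

$$\sup_v\Bigl|\Pr(S\le v)-\Phi\Bigl(\frac{v-\mathbb ES}s\Bigr)\Bigr|\le\frac1{s^3}\sum_j\mathbb E|W_j-\mathbb EW_j|^3,$$

where $\Phi$ is the standard normal distribution function. The inequality passes from finite sums to series converging in mean square.

**(c)** (Lévy 31.) If a series of independent random variables converges almost surely, and the product of the masses of their largest atoms is $0$, then the distribution of the sum has no atoms.

**3B Lemma** Suppose that for every $\epsilon>0$ there is an $M>0$ such that, for each sufficiently large $n$, some $r$ satisfies

$$\sup_{z\in X}\mu B(z,r)\le\frac Mn,\qquad\int(1-\mu B(x,r))^n\mu(dx)\le\epsilon.$$

Then $\mu$ has moderated Voronoi tessellations.

**proof** For such $n$ and $r$, let $g(\omega)$ be the measure of the uncovered set $X\setminus\bigcup_{i<n}B(\omega(i),r)$. Then $\mathbb Eg\le\epsilon$, and by 3Aa

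$$\lambda\{g\ge2\epsilon\}\le\exp(-2\epsilon^2n/M^2).$$

If $V$ is the tile of $z$, then $V\setminus B(z,r)$ lies in the uncovered set. If also $\mu V\ge2M/n$, then $\mu V\le2\mu(V\setminus B(z,r))$. So the tiles of measure at least $2M/n$ have total measure at most $2g(\omega)$. This is less than $4\epsilon$ outside events whose probabilities are summable in $n$.

**3C Lemma** Let $M\ge1$, and let $\langle y_j\rangle$ be a countable independent family of random elements. For each $j$ let $W_j$ be a measurable function of $y_j$ with values in $[0,M]$. Suppose that $S=\sum_jW_j$ is bounded and that

$$10M\le u-\mathbb ES\le11M.$$

If $N\ge1$ and an event $E$ depends on at most $N$ of the $y_j$, then

$$\mathbb E(e^S;\ E,\ S\le u)\le A\sqrt N\,\Pr(E)\;\mathbb E(e^S;\ S\le u),$$

where $A=32M^2e^{21M}$.

**proof (a)** Let $S'$ be the sum of the $W_j$ over the indices not involved in $E$. Write $s$, $s'$ for the standard deviations of $S$, $S'$. When these are non-zero, the errors in 3Ab are at most $M/s$ and $M/s'$.

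So $S'$ lies in any given interval of length $1$ with probability at most $\min(1,3M/s')\le4M/(1+s')$. Summing a geometric series,

$$\mathbb E(e^{S'-v};\ S'\le v)\le\frac{8M}{1+s'}$$

for every $v$. Condition on the variables involved in $E$, and use $1+s\le1+s'+M\sqrt N\le2M\sqrt N(1+s')$. This gives

$$\mathbb E(e^{S-u};\ E,\ S\le u)\le\frac{16M^2\sqrt N}{1+s}\Pr(E).$$

**(b)** Consider the event $|S-\mathbb ES|\le10M$. If $s\le5M$, it has probability at least $\frac34$, by Chebyshev's inequality. If $s>5M$, it has probability at least $4M/s-2M/s$, by 3Ab and the inequality $2\Phi(z)-1\ge0.4z$ for $0\le z\le2$. On this event $-21M\le S-u\le0$. So in both cases

$$\mathbb E(e^{S-u};\ S\le u)\ge\frac{e^{-21M}}{2(1+s)}.$$

Together with (a), this gives the result.

## 4 Infinite powers

In this section $(X,\rho,\mu)$ is a power of $(Y,d,\nu)$, as in 1C.

**4A Proposition** If $\nu$ is uniformly distributed, then $\mu$ is fair and has moderated Voronoi tessellations, whether or not the weights decrease slowly.

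**proof** We may suppose that $Y$ has more than one point. For fixed $x\in X$, the variables $y\mapsto d(x_j,y_j)^p$ are independent, with a common distribution which does not depend on $x$. This distribution is not a point mass, because $\nu$ has full support.

So $\mu B(x,r)$ is a function of $r$ alone, and $\mu$ is fair by 2B. By 3Ac this function is continuous and vanishes at $0$. Given $\epsilon\in\,]0,1[$, take $M=\ln(1/\epsilon)$. For $n>M$ choose $r$ such that $\mu B(x,r)=M/n$, and apply 3B.

**4B Theorem** Suppose that the weights decrease slowly and that $\nu$ is not uniformly distributed. Then for every $\epsilon>0$ there is a closed set $H\subseteq X$, with $\mu H\ge1-\epsilon$, such that

$$\lim_{r\downarrow0}\frac{\mu(H\cap B(x,r))}{\mu B(x,r)}=0\quad\text{for $\mu$-almost every }x.$$

Moreover $\pi_n(X\times H)\to0$, and $\theta(X\setminus H)=1$.

**Remark** A random point of a small ball has early coordinates close to those of the centre, and late coordinates almost independent of them. In between there is a block of coordinates with the wrong statistics for $\nu$. The set $H$ will consist of points with no such block beyond a fixed index. As we know nothing about the fine structure of $Y$, we shall locate the block by a stopping rule, without estimating the early coordinates.

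**proof (a) The bias.** Write $c(s,t)=d(s,t)^p$. The functions $s\mapsto\int e^{-\beta c(s,t)}\nu(dt)$, for $\beta>0$, cannot all be constant. If they were, uniqueness of Laplace transforms would make $\nu$ uniformly distributed. After multiplying $d$ by a constant, we may therefore suppose that

$$Z(s)=\int e^{-c(s,t)}\nu(dt)$$

is not constant. It is continuous, with values in $]0,1]$. Set $\alpha=\int Z\,d\nu$. Since $c$ is symmetric and $\nu$ has full support,

$$\iint e^{-c(s,t)}\frac{Z(t)}{Z(s)}\,\nu(dt)\nu(ds)=\iint\frac{e^{-c(s,t)}}2\Bigl(\frac{Z(t)}{Z(s)}+\frac{Z(s)}{Z(t)}\Bigr)\nu(dt)\nu(ds)>\alpha.$$

Write the left-hand side as $\alpha+7\eta$, where $0<\eta<\frac17$.

**(b) Truncation.** For a closed ball $Y_0$ about $o$, $s\in Y_0$ and $\beta>0$, let $P_\beta(s,\cdot)$ be the probability measure on $Y_0$ proportional to $e^{-\beta c(s,t)}\nu(dt)$. Set

$$\psi_\beta(s)=\int Z(t)P_\beta(s,dt)\ \text{ for }s\in Y_0,\qquad\psi_\beta(s)=0\ \text{ otherwise}.$$

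By bounded convergence we can fix $Y_0$ so large that

$$\nu(Y\setminus Y_0)\le\eta,\qquad\int\psi_1\,d\nu\ge\alpha+6\eta.$$

Let $M\ge1$ be a bound for $c$ on $Y_0\times Y_0$, and set $\delta=\eta/M$. If $1-\delta\le\beta\le1$, then $P_\beta(s,\cdot)\ge e^{-\eta}P_1(s,\cdot)$, so

$$\psi_\beta\ge\psi_1-\eta.\tag{2}$$

**(c) The set $H$.** For $k\ge2$ set $N_k=\lceil\eta^{-2}\ln k\rceil$ and $J_k=\{k+1,\dots,k+N_k\}$. Let $H_k$ be the closed set of those $y\in X$ such that

$$\sum_{j\in J_k}Z(y_j)\le(\alpha+\eta)N_k,\qquad\#\{j\in J_k:y_j\notin Y_0\}\le2\eta N_k.$$

By 3Aa, $\mu(X\setminus H_k)\le2/k^2$. Choose $k_0\ge2$ such that $H=\bigcap_{k\ge k_0}H_k$ has measure at least $1-\epsilon$.

By 3Aa and the Borel-Cantelli lemma, almost every $x$ belongs to the support of $\mu$ and satisfies

$$\sum_{j\in J_k}\psi_1(x_j)\ge(\alpha+5\eta)N_k\tag{3}$$

for all large $k$. Fix such an $x$, and $\epsilon'>0$, until the end of (g).

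Because the weights decrease slowly, $w_{k+N_k}/w_{k-1}\to1$. Let $A$ be the constant of 3C. Take $k_1\ge k_0$ such that, for every $k>k_1$, (3) holds and

$$w_{k+N_k}\ge(1-\delta)w_{k-1},\qquad A\sqrt{N_k}/k^2\le\epsilon'.\tag{4}$$

Take any $r>0$ such that $r^p<10Mw_{k_1}$.

**(d) The stopping rule.** Let $y$ be a random point with distribution $\mu$, and set

$$I=\{j:x_j\in Y_0\text{ and }y_j\in Y_0\},\qquad I_k=\{j\in I:j>k\}.$$

Let $\Sigma_k$ be the σ-algebra generated by $I$ and the values $y_j$ for $j\notin I_k$. These σ-algebras increase with $k$. Given $\Sigma_k$, the $y_j$ for $j\in I_k$ are independent, each distributed as $\nu$ conditioned on $Y_0$.

For $k\ge1$ and $\sigma>0$ define the $\Sigma_k$-measurable quantities

$$R_k=r^p-\sum_{j\notin I_k}w_jc(x_j,y_j),\qquad m_k(\sigma)=\sum_{j\in I_k}w_j\int c(x_j,t)P_{w_j/\sigma}(x_j,dt).$$

Then $R_k$ decreases to $r^p-\rho(x,y)^p$. Each $m_k$ is continuous, and

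$$0\le m_k(\sigma)\le M\sum_{j>k}w_j,\qquad m_k(\sigma)\le m_{k+1}(\sigma)+Mw_{k+1}.$$

Let $\kappa$ be the first $k$, if any, such that

$$R_k\ge m_k(w_k)+10Mw_k.$$

The event $\{\kappa=k\}$ belongs to $\Sigma_k$. The right-hand side tends to $0$, so $\kappa$ is defined whenever $y\in U(x,r)$. Since $R_k\le r^p$, the choice of $r$ ensures that $\kappa>k_1$.

If $\kappa=k$, then

$$m_k(w_k)+10Mw_k\le R_k\le R_{k-1}\le m_k(w_{k-1})+11Mw_{k-1}.$$

By continuity there is therefore a $\sigma\in[w_k,w_{k-1}]$ such that

$$10M\le\frac{R_k-m_k(\sigma)}\sigma\le11M.\tag{5}$$

**(e) Change of measure.** Fix values of the data generating $\Sigma_k$ for which $\kappa=k$, and take $\sigma$ as in (5). Let $Q$ be the measure under which the remaining coordinates $y_j$, $j\in I_k$, are independent with distributions $P_{w_j/\sigma}(x_j,\cdot)$. Set

$$W_j=\frac{w_j}\sigma c(x_j,y_j),\qquad S=\sum_{j\in I_k}W_j,\qquad u=\frac{R_k}\sigma.$$

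Then $0\le W_j\le M$, the series for $S$ converges uniformly, and $S$ has $Q$-expectation $m_k(\sigma)/\sigma$. The conditional distribution of the remaining coordinates under $\mu$ is proportional to $e^SQ$. The event $y\in B(x,r)$ is $\{S\le u\}$, and $H_k$ depends on at most $N_k$ coordinates. So (5) and 3C give

$$\mu(H_k\cap B(x,r)\mid\Sigma_k)\le A\sqrt{N_k}\;Q(H_k)\;\mu(B(x,r)\mid\Sigma_k).\tag{6}$$

**(f)** In (6), $Q(H_k)\le1/k^2$.

**P** The second condition in the definition of $H_k$ is decided by the fixed data. If it fails, $Q(H_k)=0$; so suppose that it holds.

For $j\in J_k\setminus I$, either $\psi_1(x_j)=0$ or $y_j\notin Y_0$. These indices therefore contribute at most $2\eta N_k$ to the sum in (3). For $j\in J_k$ we have $1-\delta\le w_j/\sigma\le1$, by (4). By (2) and (3), the $Q$-expectation of $\sum_{j\in J_k}Z(y_j)$ is at least

$$\sum_{j\in J_k\cap I}\psi_{w_j/\sigma}(x_j)\ge(\alpha+5\eta-2\eta-\eta)N_k=(\alpha+2\eta)N_k.$$

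Now 3Aa gives $Q(H_k)\le\exp(-2\eta^2N_k)\le1/k^2$. **Q**

**(g)** By (4), (6) and (f),

$$\mu(H_k\cap B(x,r)\mid\Sigma_k)\le\epsilon'\mu(B(x,r)\mid\Sigma_k)\quad\text{on }\{\kappa=k\}.$$

Integrating and summing over $k>k_1$,

$$\mu(H\cap U(x,r))\le\sum_{k>k_1}\mu(H_k\cap B(x,r)\cap\{\kappa=k\})\le\epsilon'\mu B(x,r).$$

Apply this to radii decreasing to $r$. We get $\mu(H\cap B(x,r))\le\epsilon'\mu B(x,r)$ whenever $r^p<10Mw_{k_1}$. As $\epsilon'$ was arbitrary, $H$ has density $0$ at $x$.

**(h)** By 2Ac and bounded convergence, $\pi_n(X\times H)\to0$. By Fatou's lemma, $\liminf_n\int F(\omega{\restriction}n,\chi H)\,d\mu=0$ for almost every $\omega$; that is, $\theta(X\setminus H)=1$.

**4C Corollary** For a power with slowly decreasing weights, the following are equivalent:

(i) $\nu$ is uniformly distributed;

(ii) $\mu$ is fair;

(iii) $\mu$ has moderated Voronoi tessellations;

(iv) $\mu$ is Mycielski-regular;

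(v) $F(\omega{\restriction}n,f)(x)\to f(x)$ in $(\lambda\times\mu)$-measure for every Borel $f:X\to\mathbb R$.

**proof** By 4A, (i) implies (ii) and (iii). We have (iii)⇒(iv) by 1Bb, and (iv)⇒(v) by bounded convergence. If (i) fails, the set $H$ of 4B, with $\epsilon=\frac12$, contradicts both (ii) and (v).

**4D Corollary** Let $\xi_1,\xi_2,\dots$ be independent identically distributed real random variables of finite non-zero variance. Let $\langle a_j\rangle$ be positive, non-increasing and square-summable, with $\ln j\cdot\ln(a_j/a_{j+1})\to0$. Then the distribution of $\langle a_j\xi_j\rangle$ in $\ell^2$ is Mycielski-regular iff $\xi_1$ takes two values with probability $\frac12$ each.

**proof** Let $\nu$ be the distribution of $\xi_1$ and $Y$ its support. The power with $p=2$ and $w_j=a_j^2$ is isometric to a closed conegligible subset of $\ell^2$, so 4C applies.

If $\nu$ is uniformly distributed, then $\int(s-t)^2\nu(dt)=(s-\mathbb E\xi_1)^2+\operatorname{Var}\xi_1$ is constant on $Y$. So $Y$ consists of two points equidistant from the mean, and they have equal mass. The converse is immediate.

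**4E Remarks (a)** With $p=2$ and $w_j=j^{-2}$, the power of the circle is Mycielski-regular and the power of the interval is not. Thus the passage from torus to cube in Fremlin 10, 5A, fails for these infinite powers.

**(b)** A good factor need have no symmetry. Take any finite regular graph, with the uniform measure on its vertices. Put adjacent vertices at distance $1$ and other distinct vertices at distance $2$. The measure is uniformly distributed, even when the graph has no non-trivial automorphism.

## 5 The Hilbert cube

**5A Notation** Let $\langle a_j\rangle$ be positive, non-increasing and square-summable. Give $X=\prod_j[0,a_j]$ the metric of $\ell^2$, and let $\mu$ be the product of the normalized Lebesgue measures. Spheres are negligible, so $q_n=n(1-b)^{n-1}$. In this section $C$ denotes an absolute constant, not always the same.

The following quantities depend on a parameter $\sigma>0$. Set

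$$l_j=a_j/\sigma,\qquad l_j^*=\min(1,l_j),\qquad D=\Bigl(\sum_j(l_j^*)^4\Bigr)^{1/2}.$$

For $x\in X$ set

$$W=W(x,y)=\rho(x,y)^2/\sigma^2,\qquad\zeta(x)=\ln\int e^{-W}\mu(dy).$$

Let $Q_x$ be the probability measure with $\mu$-density $e^{-W-\zeta(x)}$, and set $m(x)=\int W\,dQ_x$. Write $\bar m$ and $\bar\zeta$ for the $\mu$-means of $m$ and $\zeta$. For $v\in\mathbb R$ we have

$$\mu\{y:W\le v\}=e^{\zeta(x)+v}h_x(v),\qquad\text{where }h_x(v)=\int_{W\le v}e^{W-v}dQ_x\le1.\tag{7}$$

**5B Lemma** (a) $m(x)\le C\sum_j(l_j^*)^2$, and the $\mu$-variances of $m$ and $\zeta$ are at most $CD^2$.

(b) $\max\zeta-\bar\zeta\le3\sum_j\min(l_j^2,1/l_j)$.

(c) $h_x(v)\le C/D$ for all $x$ and $v$.

(d) For every $A>0$ there are $\gamma,D_0>0$, depending only on $A$, such that $h_x(v)\ge\gamma/D$ whenever $D\ge D_0$ and $|v-m(x)|\le AD$.

**proof (a)** Set $s_j=x_j/\sigma$ and $Z_j(s)=\int_0^{l_j}e^{-(t-s)^2}dt$. Then $\frac13l_j^*\le Z_j\le2l_j^*$ on $[0,l_j]$. Under $Q_x$ the variables $t_j=y_j/\sigma$ are independent, with densities $e^{-(t-s_j)^2}/Z_j(s_j)$ on $[0,l_j]$.

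We have $W=\sum_jW_j$, where $W_j=(t_j-s_j)^2$. Treating $l_j\le1$ and $l_j>1$ separately gives

$$\int W_j^i\,dQ_x\le C(l_j^*)^{2i}\qquad(i=1,2,3).$$

Also $\zeta(x)=\sum_j\ln(Z_j(s_j)/l_j)$, and the $j$th term varies over an interval of length at most $2(l_j^*)^2$. Thus $m$ and $\zeta$ are sums of functions of the separate coordinates, with oscillations at most $C(l_j^*)^2$. This proves (a).

**(b)** If $l_j\le1$, the $j$th term of $\zeta$ varies by at most $l_j^2$. If $l_j>1$, then

$$0\le\ln\sqrt\pi-\ln Z_j\le3(\sqrt\pi-Z_j),\qquad\int_0^{l_j}(\sqrt\pi-Z_j(s))\,ds\le2\int_0^\infty te^{-t^2}dt=1.$$

So the maximum of the $j$th term exceeds its mean by at most $3/l_j$. Now sum over $j$.

**(c)** The set of $t$ for which $(t-s_j)^2$ lies in a given interval of length $\delta$ has Lebesgue measure at most $2\sqrt\delta$. For $\delta=(l_j^*/12)^2$, it follows that $W_j$ lies in any such interval with probability at most $\frac12$. So its variance is at least $\delta^2/8$.

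Hence the standard deviation of $W$ under $Q_x$ lies between $D/C$ and $CD$, and the error in 3Ab is at most $C/D$. Every interval of length $1$ therefore has probability at most $C/D$. Summing a geometric series gives (c).

**(d)** On $[m(x)-(A+1)D,\,m(x)+(A+1)D]$ the approximating normal density is at least $c_A/D$, where $c_A>0$ depends only on $A$. So for $T\le D$,

$$Q_x\{v-T\le W\le v\}\ge(c_AT-C)/D.$$

Take $T=D_0=(C+1)/c_A$ and $\gamma=e^{-T}$.

**5C Theorem** For the cube of 5A, the following are equivalent:

(i) there is an integer $L\ge1$ such that $a_{j+L}\le\frac12a_j$ for every $j$;

(ii) $\mu$ has moderated Voronoi tessellations;

(iii) $\mu$ is Mycielski-regular.

If they fail, there are open sets $G$ of arbitrarily small measure such that $\theta G=1$.

**proof (a)** Suppose that (i) holds, and take $\epsilon\in\,]0,1[$. Splitting the indices into residue classes modulo $L$, we get $\max\zeta-\bar\zeta\le10L$ from 5Bb. By Markov's and Chebyshev's inequalities there is an $A$, independent of $\sigma$, such that

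$$X'=\{x:|m(x)-\bar m|\le AD,\ \zeta(x)\ge\max\zeta-A\}$$

has measure at least $1-\epsilon$. Take $\gamma$ and $D_0$ from 5Bd. We have $D\ge D_0$ for all small $\sigma$.

Set $r=\sigma\sqrt{\bar m}$ and $\Gamma(\sigma)=D^{-1}\exp(\max\zeta+\bar m)$. By (7) and 5Bc-d, for small $\sigma$,

$$\mu B(z,r)\le C\,\Gamma(\sigma)\ \text{ for every }z\in X,\qquad\mu B(x,r)\ge\gamma e^{-A}\Gamma(\sigma)\ \text{ for }x\in X'.$$

As $\sigma\downarrow0$, $r^2\le C\sum_j\min(\sigma^2,a_j^2)\to0$. Since $\mu B(x,r)\le2r/a_1$, the second inequality shows that $\Gamma(\sigma)\to0$.

Now $\Gamma$ is continuous and positive. So for every large $n$ there is a small $\sigma$ with $\gamma e^{-A}\Gamma(\sigma)=\frac1n\ln\frac1\epsilon$. The two conditions of 3B then hold, with $2\epsilon$ in place of $\epsilon$ and $M=C\gamma^{-1}e^A\ln\frac1\epsilon$. This proves (ii), and (iii) follows by 1Bb.

**(b)** For the rest of the proof suppose that (i) fails. Set $J=\{j:\frac14\le l_j\le\frac12\}$. If $a_{j+L}>\frac12a_j$ and $\sigma=2a_j$, then $\#(J)>L$. So we can make $\#(J)$, and with it $D$, as large as we please.

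For $\frac14\le l\le\frac12$ and $s\in[0,l]$, the function $e^{-(t-s)^2}$ is strictly concave on $[0,l]$. Its symmetrization about $l/2$ is strictly increasing on $[0,l/2]$, so the middle half of the interval carries more than half of its integral. By compactness there is an absolute constant $\eta>0$ such that this proportion is always at least $\frac12+2\eta$.

Let $G_\sigma$ be the open set of $y$ such that $\frac14a_j<y_j<\frac34a_j$ for more than $(\frac12+\eta)\#(J)$ indices $j\in J$. Set $\tau=\exp(-2\eta^2\#(J))$. By 3Aa,

$$\mu G_\sigma\le\tau,\qquad Q_x(X\setminus G_\sigma)\le\tau\ \text{ for every }x.$$

**(c)** For every $\epsilon>0$ there are $\sigma$ and $n$ such that $\mu G_\sigma\le\epsilon$ and $\pi_n(X\times G_\sigma)\ge1-2\epsilon$.

**P** By 5Ba there is an $A$, independent of $\sigma$, such that

$$X''=\{x:|m(x)-\bar m|\le AD,\ |\zeta(x)-\bar\zeta|\le AD\}$$

has measure at least $1-\epsilon$. Take $\gamma$ and $D_0$ from 5Bd applied to $2A+2$, and suppose that $D\ge\max(2,D_0)$.

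Set $\iota(x,y)=-W-\zeta(x)$ and $\bar\iota=-\bar m-\bar\zeta$. Then $\bar\iota\ge0$, since it is the mean relative entropy of $Q_x$ with respect to $\mu$. For $x\in X''$ and $|t-\bar\iota|\le2D$, (7) and 5Bd give

$$\frac\gamma De^{-t}\le\mu\{y:\iota(x,y)\ge t\}\le e^{-t}.\tag{8}$$

Let $N$ be the set of integers in $[e^{\bar\iota},e^{\bar\iota+D}]$, so that $\sum_{n\in N}1/n\ge D-\ln2\ge D/2$. The nearest sample point to $x$ maximizes $\iota(x,\cdot)$ over the sample. By (8) at $t=\bar\iota\pm2D$, for $n\in N$ and $x\in X''$,

$$\lambda\{\omega:|\iota(x,z_n(\omega,x))-\bar\iota|>2D\}\le e^{-D}+\exp(-\gamma e^{2D}/D).$$

Consider the set

$$E=\{(x,y):x\in X'',\ y\notin G_\sigma,\ |\iota(x,y)-\bar\iota|\le2D\}.$$

On $E$, (8) with $t=\iota(x,y)$ gives $\sum_nq_n/n=1/b\le De^{\iota}/\gamma$. As $e^{\iota(x,\cdot)}$ is the density of $Q_x$,

$$\sum_{n\in N}\frac1n\pi_nE\le\frac{D\tau}\gamma.$$

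So some $n\in N$ has $\pi_nE\le2\tau/\gamma$. For this $n$,

$$\pi_n(X\times(X\setminus G_\sigma))\le\epsilon+e^{-D}+\exp(-\gamma e^{2D}/D)+\frac{2\tau}\gamma.$$

It remains only to choose $\sigma$ with $\#(J)$ large enough. **Q**

**(d)** Given $\epsilon\in\,]0,1[$, use (c) to choose open sets $G_k$ and integers $n_k$, for $k\ge1$, such that $\mu G_k\le2^{-k}\epsilon$ and $\pi_{n_k}(X\times G_k)\to1$. Since $q_n\le n$, we must have $n_k\to\infty$.

Set $G=\bigcup_kG_k$. Then $\mu G\le\epsilon$, while Fatou's lemma gives $\theta G\ge\limsup_n\pi_n(X\times G)=1$. So $\theta\ne\mu$, and (iii) fails.

**5D Remark** The sides $a_j=\beta^j$ satisfy 5C(i) for every $\beta\in\,]0,1[$. So the hypothesis on the weights in 4B cannot be replaced by $w_j/w_{j+1}\le1+\delta$, however small the constant $\delta>0$.

## 6 Problems

**6A** Does 4C hold for every factor under the weaker hypothesis $w_{j+1}/w_j\to1$? By 5C it does for Lebesgue measure on an interval, with $p=2$.

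**6B** If $\nu$ is uniformly distributed, must its powers satisfy Lebesgue's density theorem?

**6C** Must a fair measure on Euclidean space with connected support be uniformly distributed? Compare 2D and 2E.

## References

Bahadur R.R. & Ranga Rao R. [60] 'On deviations of the sample mean', Ann. Math. Statist. 31 (1960) 1015-1027.

Bass J.J. [12] 'Mycielski-regular measures', Real Analysis Exchange 37 (2011/12) 363-374.

van Beek P. [72] 'An application of Fourier methods to the problem of sharpening the Berry-Esseen inequality', Z. Wahrscheinlichkeitstheorie 23 (1972) 187-196.

Cesari T. & Colomboni R. [p20] 'A nearest neighbor characterization of Lebesgue points in metric measure spaces', arXiv:2007.03937.

Devroye L., Györfi L., Krzyżak A. & Lugosi G. [94] 'On the strong universal consistency of nearest neighbor regression function estimates', Ann. Statist. 22 (1994) 1371-1385.

Fremlin D.H. [10] 'Problem GO', note, University of Essex, version of 30.10.10.

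Györfi L., Pestov V.G., Walk H. & Weiss R. [p26] 'On $k$-nearest-neighbor regression in metric spaces', arXiv:2610.41896.

Kirchheim B. & Preiss D. [02] 'Uniformly distributed measures in Euclidean spaces', Math. Scand. 90 (2002) 152-160.

Lévy P. [31] 'Sur les séries dont les termes sont des variables éventuelles indépendantes', Studia Math. 3 (1931) 119-155.

McDiarmid C. [89] 'On the method of bounded differences', pp. 148-188 in *Surveys in Combinatorics, 1989*, Cambridge U.P., 1989.

Newman C.M., Rinott Y. & Tversky A. [83] 'Nearest neighbors and Voronoi regions in certain point processes', Adv. Appl. Probab. 15 (1983) 726-751.

Pestov V.G. [p25] 'Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. III', arXiv:2512.17058.

Preiss D. [81] 'Gaussian measures and the density theorem', Comment. Math. Univ. Carolinae 22 (1981) 181-193.

Preiss D., Riss E. & Tišer J. [21] 'A set of positive Gaussian measure with uniformly zero density everywhere', J. Eur. Math. Soc. 23 (2021) 2439-2466.

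Radovanović M., Nanopoulos A. & Ivanović M. [10] 'Hubs in space: popular nearest neighbors in high-dimensional data', J. Machine Learning Research 11 (2010) 2487-2531.

Tišer J. [88] 'Differentiation theorem for Gaussian measures on Hilbert space', Trans. Amer. Math. Soc. 308 (1988) 655-666.

Zamir R. & Rose K. [01] 'Natural type selection in adaptive lossy compression', IEEE Trans. Inform. Theory 47 (2001) 99-111.

'The Lebesgue differentiation theorem in infinite dimensions', preprint, arXiv:2612.15441, 2026.
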